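# On the complexity of the minimax converse for channels with large alphabets

Claude

*Autonomous unpublished manuscript*

### Abstract

*The minimax converse of a discrete memoryless channel (DMC) is known to be computable in time polynomial in the blocklength $n$ when both alphabets are fixed. The degree of the polynomial grows with $|\mathcal X||\mathcal Y|$. This paper lets the alphabets grow. For every DMC and every error probability in $(0,1)$, a single-letter formula determines the bound on $\log M$ to within $O(\log(n|\mathcal X||\mathcal Y|))$ nats, with an absolute constant. For rational data, input and output distributions that certify this estimate are found deterministically, in time polynomial in $n$ and the length of the data. When only the input alphabet is fixed, a randomized algorithm computes the bound on the error probability, and a saddle point, to additive accuracy $\delta$ in time polynomial in $n$, $1/\delta$ and the length of the data. When the input alphabet is unrestricted, inverse-polynomial additive accuracy is NP-hard, even with twelve output letters.*

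## I. Introduction

Polyanskiy, Poor and Verdú [1] bounded the performance of every channel code by that of a binary hypothesis test. Let $W$ be a DMC from $\mathcal X$ to $\mathcal Y$. The average error probability of a code with $M$ codewords of length $n$ is at least

$$
\epsilon_n(M)=\min_P\max_Q\ \beta_{1-1/M}(P\times Q,\,PW^n), \tag{1}
$$

where $P$ and $Q$ are distributions on $\mathcal X^n$ and $\mathcal Y^n$, and $\beta$ is the Neyman–Pearson function. This **minimax converse** can also be read as a bound on the rate: a code with error probability at most $\epsilon$ has $\log M$ at most

$$
R_n(\epsilon)=\sup\{R\ge 0:\ \epsilon_n(e^R)\le\epsilon\}. \tag{2}
$$

Polyanskiy [2] proved a saddle point property for the rate form, and Matthews [3] expressed both forms as linear programs. Elkayam and Feder [4] gave a convex–concave representation of (1), characterized its saddle points, and proposed an algorithm for them. Their later paper [5] formulates the computation as a single linear program.

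In [3]–[5], memorylessness is exploited through the joint types of the input and output sequences. There are $\binom{n+|\mathcal X||\mathcal Y|-1}{n}$ of these, so the computation is polynomial only for fixed alphabets. For a binary-input channel with an eight-bit output, the count has degree $511$ in $n$.

Our aim is to approximate the bound, together with its optimizing distributions, without this restriction. The following table compares the results.

| Alphabets | Accuracy | Complexity |
|---|---|---|
| both fixed [3]–[5] | exact | polynomial |
| both arbitrary (Theorem 1) | logarithmic additive error in (2) | polynomial, deterministic |
| only $\mathcal X$ fixed (Theorem 2) | additive $\delta$ in (1) | polynomial, also in $1/\delta$, randomized |
| only $\mathcal Y$ fixed, twelve letters (Theorem 3) | additive $n^{-8}$ in (1) | NP-hard |

Theorem 1 is related to the asymptotic theory. For a fixed channel, refined expansions are known in the central limit and moderate deviations regimes [1], [6], [7]. The closest work is Nakiboğlu's nonasymptotic sphere-packing bound [8], which avoids types but loses a polynomial factor in the error probability. At constant $\epsilon$, such a loss can cost more than $\sqrt n$ nats. Theorem 1 loses nothing in the error probability and is uniform in $W$, $n$ and $\epsilon$.

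Its proof borrows three ideas: choosing a tilt by continuity [9], averaging Rényi centers over the order (due to Augustin, see [8]), and using a finite mixture of product output laws [6].

Barman and Fawzi [10] proved that optimizing a code for a single channel use is NP-hard. Theorem 3 concerns the linear relaxation of that problem, which is easy for a single use.

The remaining sections are arranged as follows.

- Section II collects tail estimates for independent sums. They are proved in the Appendix.
- Section III fixes the notation and states the three theorems.
- Section IV outlines the algorithm for arbitrary alphabets, and Section V proves its guarantee.
- Section VI treats a fixed input alphabet.
- Section VII proves the hardness result.

## II. General tail estimates

Logarithms are natural and all sample spaces are finite. We write $V[f]$ for the integral of $f$ under $V$, and $V[f;A]$ for its integral over $A$. Let $\varphi$ be the standard normal density, and put

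$$
h(a)=\int_0^\infty e^{-ax}\varphi(x)\,dx,\qquad G(E)=\int_{\sqrt{2E}}^\infty\varphi(x)\,dx=e^{-E}h(\sqrt{2E}).
$$

We have $\varphi\le0.4$, and $\varphi\ge1/5$ on $[0,1]$. Also, $-h'/h$ decreases from $\sqrt{2/\pi}$. Hence, for $a\ge0$,

$$
\frac1{5(1+a)}\le h(a)\le\min\Big(\frac12,\frac{0.4}a\Big),\qquad 0\le-h'(a)\le\min\big(h(a),a^{-2}\big). \tag{3}
$$

In particular, for $N\ge2$,

$$
G(E+N^{-4})\ge e^{-2N^{-2}}G(E). \tag{4}
$$

**Lemma 1.** *Let $S=S_1+\dots+S_n$, where the $S_i$ are independent under $\mathbb P$ and each lies in an interval of length $b>0$.*

*(a) For every $u$, $\ \mathbb P(u<S\le u+b)\ge\frac1n\,\mathbb P(S\le u)\,\mathbb P(S>u)$.*

*(b) For $E\ge0$ let $\tau=\min\{V[S]:D(V\|\mathbb P)\le E\}$. With an absolute constant $K\ge1$,*

$$
\mathbb P(S\le\tau-Kb)\le\Big(1-\frac1{3n}\Big)G(E),\qquad \mathbb P(S\le\tau+Kb)\ge\Big(1+\frac1{2n}\Big)G(E).
$$

The variational inequality for relative entropy gives

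$$
\tau\ge-\frac1s\big(E+\log\mathbb P[e^{-sS}]\big)\qquad(s>0). \tag{5}
$$

Lemma 1 serves only as a tool. Its proof uses tilting and the Berry–Esseen theorem, in the manner of [11], [12]. The comparison with $G$ is known for binomial laws [13] and is suggested more generally in [14].

The next lemma handles summands that are unbounded below.

**Lemma 2.** *Let $N\ge40n$ and $L=\log N$. Let $V$ be a product distribution, and let $U_i$ be a function of the $i$th coordinate with $U_i\le L$ and $V[e^{-U_i}]\le1$. Put $S=\sum_{i=1}^nU_i$ and $\mu=V[S]$.*

*(a) Let $\mathcal G=\{U_i\ge-6L\text{ for all }i\}$, $V'=V(\cdot\mid\mathcal G)$ and $\mu'=V'[S]$. Then $V(\mathcal G)\ge1-nN^{-6}$ and $0\le\mu'-\mu\le7nLN^{-6}$.*

*(b) Let $\mathbb P\propto e^{\rho S}V$ with $|\rho|\le1$, and let $E'=D(V\|\mathbb P)$. Then $\mathbb P(S\le\mu+8KL)$ and $\mathbb P(S\ge\mu-8KL)$ are both at least $(1+\frac1{3n})G(E')$.*

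## III. Analysis of the minimax converse for large alphabets

### A. General definitions

Both alphabets have at least two letters. Bold letters denote sequences of length $n$, and $W_x=W(\cdot|x)$. A *test* is a function $T(\mathbf x,\mathbf y)\in[0,1]$. The objective in (1) is

$$
\beta(P,Q;M)=\min\big\{(PW^n)[1-T]:\ (P\times Q)[T]\le1/M\big\},
$$

and $M\ge1$ may be real. For $z=(z_{\mathbf y})\ge0$, let

$$
\gamma(P,z)=\sum_{\mathbf x,\mathbf y}P(\mathbf x)\min\big(W^n(\mathbf y|\mathbf x),z_{\mathbf y}\big)-\frac1M\sum_{\mathbf y}z_{\mathbf y}.
$$

By [4, Theorems 1 and 2] (see also [3, Proposition 14]),

$$
\epsilon_n(M)=\min_P\max_z\gamma(P,z)=\max_z\min_P\gamma(P,z). \tag{6}
$$

For $\rho>-1$ and $\alpha=1/(1+\rho)$, the Rényi information and divergence of order $\alpha$ are

$$
I_\rho(p)=-\frac1\rho\log\sum_y\Big(\sum_xp(x)W(y|x)^\alpha\Big)^{1+\rho},\qquad D_\rho(w\|q)=\frac1{\alpha-1}\log\sum_yw(y)^\alpha q(y)^{1-\alpha}.
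$$

At $\rho=0$ they are mutual information and relative entropy. We use the following standard facts [15], [16]. Both quantities are nonnegative and nonincreasing in $\rho$. The divergence is convex in $q$, and $I_\rho$ is concave in $p$ for $\rho<0$. Finally,

$$
C_\rho:=\max_pI_\rho(p)=\min_q\max_xD_\rho(W_x\|q)\le\log|\mathcal Y|.
$$

In statements about algorithms, $W$ and the given $\epsilon$ or $M$ are rational, and $B$ is their total bit length. All implied constants and all degrees of polynomials are absolute.

### B. Main results

**Definition 1.** For $0<\epsilon<1$, let $E\ge0$ solve $G(E)=\min(\epsilon,1-\epsilon)$, and put

$$
\Psi_n(\epsilon)=\begin{cases}\displaystyle\sup_{\rho>0}\Big(nC_\rho-\frac E\rho\Big),&\epsilon\le\frac12,\\[3mm]\displaystyle\inf_{-1<\rho<0}\Big(nC_\rho-\frac E\rho\Big)-E+\log\frac1{1-\epsilon},&\epsilon>\frac12.\end{cases}
$$

For $\epsilon\le1/2$, $\Psi_n(\epsilon)/n$ is the least rate at which the sphere-packing exponent is at most $E/n$.

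**Theorem 1.** *There is an absolute constant $c$ such that, for every DMC, every $n\ge1$ and every $\epsilon\in(0,1)$,*

$$
|R_n(\epsilon)-\Psi_n(\epsilon)|\le c\log(n|\mathcal X||\mathcal Y|).
$$

*Moreover, a deterministic algorithm with running time $\mathrm{poly}(n,B)$ finds a distribution $p$ on $\mathcal X$, a mixture $\hat Q$ of i.i.d. distributions on $\mathcal Y^n$, and numbers $0\le R_-\le R_+\le R_-+c\log(n|\mathcal X||\mathcal Y|)$ such that*

$$
\beta(p^n,Q;e^{R_-})\le\epsilon<\beta(P,\hat Q;e^{R_+})\qquad\text{for all }P,Q. \tag{7}
$$

Thus $R_-\le R_n(\epsilon)\le R_+$, and $(p^n,\hat Q)$ is a saddle point up to a logarithmic shift of $\log M$.

*Remark 1.* The error of the formula $\Psi_n$ must be logarithmic in both the blocklength and the alphabet size. At $\epsilon=1/2$ we have $\Psi_n=nC_0$. A binary symmetric channel with crossover probability in $(0,1/2)$ has $R_n\ge nC_0+\frac12\log n-O_W(1)$, where the remainder depends on the channel [1]. The $k$-ary erasure channel with erasure probability $1/4$ has $R_1\ge\log k$ and $\Psi_1=\frac34\log k$.

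Let $J=\binom{n+|\mathcal X|-1}{n}\le(n+1)^{|\mathcal X|-1}$ be the number of input types. The second theorem needs only these, and no output or joint types.

**Theorem 2.** *Given $W,n,M$ and $\delta\in(0,1)$, a randomized algorithm with running time $J^2\,\mathrm{poly}(n,B,1/\delta)$ returns a number $\hat\epsilon$, a distribution $\hat P$ that is uniform on each type class, and a description of a vector $\hat z$. With probability at least $3/4$,*

$$
\gamma(\hat P,z)-\delta\le\hat\epsilon\le\gamma(P,\hat z)+\delta\qquad\text{for all }P,z, \tag{8}
$$

*and hence $|\hat\epsilon-\epsilon_n(M)|\le\delta$. Each $\hat z_{\mathbf y}$ can be evaluated in time $J\,\mathrm{poly}(n,B,1/\delta)$.*

The third theorem shows that the running time of Theorem 1 and the accuracy of Theorem 2 are unlikely to be attainable together.

**Theorem 3.** *It is NP-hard to approximate $\epsilon_n(M)$ within $n^{-8}$. This holds with $n$ given in unary, $M$ an integer, $|\mathcal Y|=12$, and transition probabilities that are positive rationals of $O(\log n)$ bits. Hence the factor $J^2$ in Theorem 2 cannot be removed unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

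## IV. An algorithm for arbitrary alphabets – High level description

Put $N=10n|\mathcal X||\mathcal Y|$, $L=\log N$ and $m=\lceil nL\rceil$. Then $N\ge40n$, $L>3$ and $2m\le N^2$. We call $\epsilon\le1/2$ the *low case* and $\epsilon>1/2$ the *high case*. The algorithm solves two single-letter convex programs at each of $m$ orders and interpolates between their solutions.

### A. Choosing the orders

Fix a rational $\bar E\in[E+\frac12N^{-4},\,E+N^{-4}]$. For $1\le j\le m$ let $t_j=\bar E/j$, so that $t_j\ge N^{-6}$. Put $\rho(t)=t$ in the low case and $\rho(t)=-t/(1+t)$ in the high case. With $\rho_j=\rho(t_j)$, define

$$
\hat\Psi=\max_j\,(nC_{\rho_j}-j)\quad\text{(low case)},\qquad \hat\Psi=\min_j\,(nC_{\rho_j}+j)\quad\text{(high case)}.
$$

**Lemma 3.** *$\hat\Psi$ is within $3$ of $\Psi_n(\epsilon)$ in the low case, and within $3$ of $\Psi_n(\epsilon)-\log\frac1{1-\epsilon}$ in the high case.*

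*Proof.* We first show that

$$
|C_\rho-C_0|\le3|\rho||\mathcal Y|\qquad(|\rho|\le1/2). \tag{9}
$$

Let $\imath$ be the information density of $pW$. Then $\mathbb Ee^{|\imath|}\le\mathbb Ee^{\imath}+\mathbb Ee^{-\imath}\le|\mathcal Y|+1$. The exponential series therefore gives

$$
\log\mathbb Ee^{s\imath}\le sI_0(p)+s^2(|\mathcal Y|+1)\qquad(|s|\le1).
$$

With $s=\alpha-1$ we have $e^{-\rho I_\rho(p)}=\mathbb E\big[(\mathbb E[e^{s\imath}\mid Y])^{1+\rho}\big]$. By Jensen's inequality this is at most $\mathbb Ee^{-\rho\imath}$ for $\rho>0$, and at most $(\mathbb Ee^{s\imath})^{1+\rho}$ for $\rho<0$. Together with monotonicity in $\rho$, this proves (9).

The quantities to be approximated are

$$
\sup_{t>0}\big(nC_{\rho(t)}-E/t\big)\ge\hat\Psi\quad\text{(low case)},\qquad \inf_{t>0}\big(nC_{\rho(t)}+E/t\big)\le\hat\Psi\quad\text{(high case)}.
$$

By (9), restricting to $t\ge N^{-4}$ changes them by at most $1$. Replacing $E$ by $\bar E$ then changes them by at most $1$.

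Given $t$, let $j=\lceil\bar E/t\rceil$. If $j\le m$, then $t\ge t_j$ and $\bar E/t\ge j-1$. So the expression is at most $\hat\Psi+1$ in the low case and at least $\hat\Psi-1$ in the high case. If $j>m$, then $\bar E/t\ge nL$. The same bounds follow, because $\hat\Psi\ge-1$ in the low case and $\hat\Psi\le nL+1$ in the high case. ∎

### B. The single-letter programs

For each $j$ the algorithm computes $nC_{\rho_j}$ within $1$, together with distributions $p_j,q_j$ that satisfy

$$
q_j\ge\frac1N,\qquad \max_xD_{\rho_j}(W_x\|q_j)\le C_{\rho_j}+\frac Ln,\qquad I_{\rho_j}(p_j)\ge C_{\rho_j}-\frac Ln. \tag{10}
$$

In the high case we also require $p_j\ge1/N$. In the low case we require that the nonzero entries of $p_j$ be at least $N^{-7}$. These distributions are obtained as follows.

- For $q_j$, minimize the maximal divergence over $\{q\ge1/N\}$, to accuracy $1/n$. The constraint costs at most $1/n$, as one sees by mixing an optimal $q$ with the uniform distribution at weight $|\mathcal Y|/N$.
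- For $p_j$ in the high case, maximize $I_{\rho_j}$ over $\{p\ge1/N\}$, to accuracy $1/n$. By concavity the constraint costs at most $L|\mathcal X|/N\le L/(20n)$.
- For $p_j$ in the low case, minimize the convex function $\|\sum_xp(x)W_x^\alpha\|_{1+\rho_j}=e^{-\rho_j\alpha I_{\rho_j}(p)}\ge1/|\mathcal Y|$, closely enough to get $I_{\rho_j}$ within $1/n$. Then delete the entries below $N^{-7}$ and renormalize. This lowers $I_{\rho_j}$ by at most $(1+1/\rho_j)\cdot2|\mathcal X|N^{-7}\le1/n$.

We have $N^{-6}\le t_j\le\bar E=O(B)$. The objectives thus have polynomially bounded Lipschitz constants and can be evaluated to any precision in polynomial time. Only inverse-polynomial accuracy is needed. The ellipsoid method for convex minimization [17, Section 4.3] solves all these programs in time $\mathrm{poly}(n,B)$.

### C. Interpolation

The *staircase* of a list $r_1,\dots,r_m$ of distributions is the following continuous path of pairs $(t,r)$. It starts at $(0,r_m)$. For $j=m,\dots,2$, it first raises $t$ to $t_{j-1}$ with $r=r_j$. It then moves $r$ along a segment to $r_{j-1}$ with $t$ fixed. The path ends at $(t_1,r_1)$.

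Let $j^*$ attain $\hat\Psi$. An index that is optimal within $2$ works equally well, and we ignore this difference.

In the low case the output is $p=p_{j^*}$ and $R_\pm=\hat\Psi\pm c'L$, where $c'$ is a large absolute constant. The distribution $\hat Q$ is the uniform mixture of the laws

$$
\Big(\frac i{n+1}q_j+\frac{n+1-i}{n+1}q_{j-1}\Big)^n,\qquad 2\le j\le m,\quad 0\le i\le n.
$$

In the high case the output is $\hat Q=q_{j^*}^n$ and $R_\pm=\hat\Psi+\log\frac1{1-\epsilon}\pm c'L$. The distribution $p$ is selected on the staircase of $(p_j)$, as described in Section V-D.

A negative $R_-$ is replaced by $0$, for which the test $T=1$ gives the left side of (7). By Lemma 3, Theorem 1 follows once (7) is proved.

## V. An algorithm for arbitrary alphabets – Details

### A. Notation for the input side

For given $p$ and $\rho$, let

$$
U(x,y)=\log\frac{W(y|x)^\alpha}{\sum_{x'}p(x')W(y|x')^\alpha}
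$$

when $p(x)W(y|x)>0$, and $U=-\infty$ otherwise. Put $U_i=U(x_i,y_i)$, $S=\sum_iU_i$, $\mathbb P=p^nW^n$ and $I=I_\rho(p)$. Direct substitution gives

$$
U(x,y)\le\log\frac1{p(x)},\qquad \mathbb P[e^{-\rho U_i}]=e^{-\rho I},\qquad \mathbb P[e^{-(1+\rho)U_i}]\le e^{-\rho I}. \tag{11}
$$

Also $\sum_{\mathbf x}p^n(\mathbf x)e^{S}\le1$ for every $\mathbf y$. By Markov's inequality,

$$
(p^n\times Q)(S\ge\theta)\le e^{-\theta}\qquad\text{for all }Q,\theta. \tag{12}
$$

### B. The low case: the input distribution

Take $j=j^*$, $\rho=\rho_j$, $p=p_j$, and

$$
\theta=nI-j-10KL\ge\hat\Psi-O(L).
$$

By (12), it suffices to prove $\mathbb P(S\le\theta)\le\epsilon$.

Let $\tilde S=\sum_i\max(U_i,-3L)$. Its summands lie in $[-3L,7L]$, and $\mathbb P[e^{-\rho\tilde S}]\le e^{-n\rho I}$. Since $E/\rho\le j$, Lemma 1(b) and (5) give

$$
\mathbb P(\tilde S\le\theta)\le\Big(1-\frac1{3n}\Big)\epsilon.
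$$

By (11),

$$
\mathbb P(S\le\theta,\ S\ne\tilde S)\le\sum_i\mathbb P\big[e^{\rho(\theta-S)-3L-U_i}\big]\le nN^{-3}e^{\rho(\theta-nI)}\le nN^{-3}e^{-E-\rho}.
$$

Since $E\le\rho N^2$, we have $1+\sqrt{2E}\le2Ne^\rho$. Then (3) gives $e^{-E-\rho}\le10N\epsilon$. The last display is therefore at most $10nN^{-2}\epsilon\le\epsilon/(3n)$. Adding the two bounds proves the left side of (7).

### C. The low case: the output distribution

At every point $(\rho,q)$ of the staircase of $(q_j)$ with $\rho>0$,

$$
n\max_xD_\rho(W_x\|q)\le\hat\Psi+2L+\bar E/\rho. \tag{13}
$$

For $\rho\le t_m$, this holds because $D_\rho\le L$, $\bar E/\rho\ge nL$ and $\hat\Psi\ge-1$. For $\rho\in[t_j,t_{j-1}]$ with $q=q_j$, and at the endpoint, it follows from (10) and monotonicity. On the segments it follows from convexity.

Moreover, every $q$ on the staircase satisfies

$$
q^n\le e\,m(n+1)\,\hat Q. \tag{14}
$$

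Indeed, $\lambda q_j+(1-\lambda)q_{j-1}$ is at most $1+1/n$ times the single-letter law indexed by $j$ and $i=\lceil n\lambda\rceil$.

**Lemma 4.** *Fix $\mathbf x$. If $T(\mathbf y)\in[0,1]$ and $W^n_{\mathbf x}[1-T]\le(1+\frac1{4n})\epsilon$, then $\hat Q[T]\ge e^{-\hat\Psi-O(L)}$.*

*Proof.* At a point $(\rho,q)$ of the staircase, let $V_i\propto W_{x_i}^\alpha q^{1-\alpha}$ and $V=\prod_iV_i$. Within this proof put

$$
U_i=\log\frac{V_i}q,\qquad S=\sum_iU_i,\qquad \mu=V[S]\ge0,\qquad \Delta=\sum_iD_\rho(W_{x_i}\|q)\le nL.
$$

We work on the support of $V$. Since $q\ge1/N$, the hypotheses of Lemma 2 hold. Furthermore,

$$
W^n_{\mathbf x}=e^{\rho(S-\Delta)}V,\qquad E':=D(V\|W^n_{\mathbf x})=\rho(\Delta-\mu). \tag{15}
$$

Let $\mu_0=\hat\Psi+18L$. The mean $\mu$ is continuous along the path. At the end of the path, (13) and (15) give $\mu\le\Delta<\mu_0$. If $\mu\le\mu_0$ at the start, select the starting point, where $\rho=E'=0$. Otherwise select a point with $\mu=\mu_0$. By (13) and (15), in either case

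$$
\mu\le\mu_0,\qquad E'\le\bar E-16\rho L. \tag{16}
$$

By (14), it remains to show that $q^n[T]\ge e^{-\mu-O(L)}$ at this point.

*Suppose $\rho\le1$.* By (4) and (16), $\epsilon\le e^{2N^{-2}}G(E')$. Lemma 2(b) gives

$$
W^n_{\mathbf x}[T;\,S\le\mu+8KL]\ge\Big(1+\frac1{3n}-\Big(1+\frac1{4n}\Big)e^{2N^{-2}}\Big)G(E')\ge\frac{G(E')}{24n}.
$$

On this event, $W^n_{\mathbf x}/q^n=e^{S+\rho(S-\mu)-E'}\le e^{\mu+16KL-E'}$. Hence

$$
q^n[T]\ge e^{-\mu-16KL}\,\frac{h(\sqrt{2E'})}{24n}.
$$

Since $E'\le nL$, (3) gives the required bound.

*Suppose $\rho>1$.* Use $\mathcal G,V',\mu'$ from Lemma 2(a), and let

$$
\mathcal A=\mathcal G\cap\{\mu'\le S\le\mu'+7L\}.
$$

We claim that $V(\mathcal A)\ge N^{-15}$. Let $Z=S-\mu'$ and $\sigma^2=V'[Z^2]$. If $\sigma=0$, then $V'(\mathcal A)=1$ and the claim holds, so assume $\sigma>0$.

Every atom of each factor of $V'$ has probability at least $N^{-7}$, because $V_i=qe^{U_i}$. The square of each centered summand is thus at most $N^7$ times its variance. Consequently $V'[Z^4]\le N^7\sigma^4$. The Hölder and Cauchy–Schwarz inequalities give, for either sign,

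$$
\frac{\sigma^3}{V'[Z^4]^{1/2}}\le V'[|Z|]=2V'[|Z|;\pm Z>0]\le2\sigma\,V'(\pm Z>0)^{1/2}.
$$

So each sign has probability at least $N^{-7}/4$. Lemma 1(a) gives $V'(\mathcal A)\ge N^{-14}/(16n)$. The claim follows, since $V(\mathcal G)\ge1/2$.

On $\mathcal A$ we have $S\ge\mu$, so $V\le e^{E'}W^n_{\mathbf x}$ there. By (16) and $\epsilon\le e^{-E}/2$,

$$
V[1-T;\mathcal A]\le\tfrac54\,\epsilon\,e^{\bar E-16L}\le N^{-16}.
$$

Hence $V[T;\mathcal A]\ge N^{-16}$. It follows that $q^n[T]\ge e^{-\mu'-7L}N^{-16}=e^{-\mu-O(L)}$. ∎

Now let $P$ be arbitrary, and let $T$ be a test with $(PW^n)[1-T]\le\epsilon$. By Markov's inequality, $T(\mathbf x,\cdot)$ satisfies the hypothesis of Lemma 4 with $P$-probability at least $1/(4n+1)$. Thus

$$
(P\times\hat Q)[T]\ge e^{-\hat\Psi-O(L)}>e^{-R_+},
$$

which proves the right side of (7).

### D. The high case: the input distribution

At every point $(t,p)$ of the staircase of $(p_j)$,

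$$
nI_{\rho(t)}(p)+\frac{\bar E}{\max(t,t_m)}\ge\hat\Psi-2L. \tag{17}
$$

For $t\le t_m$ this follows from $m\ge\hat\Psi-1$. Elsewhere it follows from (10), monotonicity in $t$, and concavity in $p$.

Use the notation of Section V-A with $\rho=\rho(t)$, and put $V=e^{-\rho(S-nI)}\mathbb P$. By (11) and $p\ge1/N$, this is a product distribution that satisfies the hypotheses of Lemma 2. Let $\mu=V[S]$ and $E'=D(V\|\mathbb P)$. For $t>0$,

$$
E'=\frac t{1+t}(\mu-nI)\le nL,\qquad \mu-E'=nI+\frac{E'}t. \tag{18}
$$

The function $E'$ is continuous along the path and vanishes at its start. We can therefore select either a point with $\bar E-N^{-6}\le E'\le\bar E$, or the endpoint with $E'\le\bar E$.

Bisection finds such a point in polynomial time. Indeed, $E'$ is an explicit single-letter expression with Lipschitz constant at most $2^{\mathrm{poly}(n,B)}$, because $p\ge1/N$, $1\le\alpha\le1+\bar E$, and the nonzero entries of $W$ are at least $2^{-B}$.

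At the selected point, (17) and (18) give

$$
\mu-E'\ge\hat\Psi-3L.
$$

For the first alternative this uses $t_m\ge N^{-6}$, and for the second it uses $\bar E/t_1=1$. By Lemma 2(b) and (4),

$$
\pi:=\mathbb P(S\ge\mu-8KL)\ge\Big(1+\frac1{3n}\Big)G(E')\ge1-\epsilon.
$$

The test $T=\frac{1-\epsilon}\pi\mathbf 1\{S\ge\mu-8KL\}$ has $\mathbb P[1-T]=\epsilon$. By (12) and (3), for every $Q$,

$$
(p^n\times Q)[T]\le(1-\epsilon)\frac{e^{-(\mu-E')+8KL}}{h(\sqrt{2E'})}\le(1-\epsilon)e^{-\hat\Psi+O(L)}.
$$

This proves the left side of (7).

### E. The high case: the output distribution

Take $j=j^*$, $q=q_j$ and $s=t_j=\alpha-1$. For a given $\mathbf x$, let

$$
S_i=\max\Big(\log\frac{W(y_i|x_i)}{q(y_i)},\,-7L\Big)\in[-7L,L],\qquad S=\sum_iS_i.
$$

The truncation is active with $W_{x_i}$-probability at most $N^{-7}$. Hence

$$
\log W_{x_i}[e^{sS_i}]\le sD_{\rho_j}(W_{x_i}\|q)+N^{-7}.
$$

By (10) and $s\ge N^{-6}$, we get $\frac1s(E+\log W^n_{\mathbf x}[e^{sS}])\le\hat\Psi+2L$. Apply Lemma 1(b) and (5) to $-S$. With $\theta=\hat\Psi+2L+8KL$, this gives

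$$
W^n_{\mathbf x}(S\ge\theta)\le\Big(1-\frac1{3n}\Big)(1-\epsilon).
$$

Outside this event, $W^n_{\mathbf x}\le e^\theta q^n$. So for all $P$ and $T$,

$$
(PW^n)[T]\le\Big(1-\frac1{3n}\Big)(1-\epsilon)+e^\theta\,(P\times q^n)[T].
$$

The right side is less than $1-\epsilon$ whenever $(P\times q^n)[T]\le(1-\epsilon)e^{-\theta}/(4n)$. This proves the right side of (7) and completes the proof of Theorem 1. ∎

## VI. An algorithm for a fixed input alphabet

We prove Theorem 2 by playing multiplicative weights against best responses, as in Freund and Schapire [18]. A best response $z$ has exponentially many coordinates. After the likelihoods are rounded, any one coordinate can be computed from a table indexed by input types, and the payoffs can be estimated by sampling.

### A. Rounding

Let $\kappa=1/\lceil10/\delta\rceil$, $\eta=\kappa/(2n)$ and $a(y)=\max_xW(y|x)$. Set $\tilde W(y|x)=0$ if $W(y|x)\le\eta a(y)/|\mathcal X|$. Otherwise set

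$$
\tilde W(y|x)=a(y)(1-\eta)^{d(x,y)},
$$

where $d(x,y)$ is the least nonnegative integer that makes this at most $W(y|x)$. Thus $d(x,y)=O(\eta^{-1}\log(|\mathcal X|/\eta))$.

Since $\sum_ya(y)\le|\mathcal X|$, every row of $\tilde W$ has mass at least $1-2\eta$. Let $\tilde\gamma$ be defined like $\gamma$, with $\tilde W$ in place of $W$. Then

$$
0\le\gamma(P,z)-\tilde\gamma(P,z)\le2n\eta=\kappa. \tag{19}
$$

### B. Computing one coordinate of a best response

For a given $\mathbf y$, expand the polynomial

$$
\prod_{i=1}^n\ \sum_{x:\,\tilde W(y_i|x)>0}\zeta_x\,\xi^{d(x,y_i)},
$$

one factor at a time. This takes time $J\,\mathrm{poly}(n,B,1/\delta)$. The coefficients count the sequences $\mathbf x$ with a given type and a given nonzero value of $\tilde W^n(\mathbf y|\mathbf x)$.

For a distribution $w$ on types, let $P_w$ spread the mass $w_t$ uniformly on the type class $t$. From the counts we obtain

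$$
z_w(\mathbf y)=\min\big\{u\ge0:\ P_w\{\mathbf x:\tilde W^n(\mathbf y|\mathbf x)>u\}\le1/M\big\}.
$$

This value maximizes the concave function

$$
u\mapsto\sum_{\mathbf x}P_w(\mathbf x)\min\big(\tilde W^n(\mathbf y|\mathbf x),u\big)-u/M,
$$

as its one-sided derivatives show. This is the quantile condition of [4, Theorem 2].

Let $\phi_w(\mathbf y)$ be the maximum, and let $o_w(\mathbf y)=\sum_{\mathbf x}P_w(\mathbf x)\tilde W^n(\mathbf y|\mathbf x)$. Both are obtained from the same counts, and $0\le\phi_w\le o_w$.

### C. Estimating the payoffs

Define

$$
\ell_t(w)=\sum_{\mathbf y}\min\big(\tilde W^n(\mathbf y|\mathbf x),z_w(\mathbf y)\big),\qquad v(w)=\sum_{\mathbf y}\phi_w(\mathbf y),
$$

where $\mathbf x$ has type $t$. The choice of $\mathbf x$ is immaterial, since $z_w$ is invariant under permutations of the positions. We have

$$
v(w)=\max_z\tilde\gamma(P_w,z)=\sum_tw_t\ell_t(w)-\frac1M\sum_{\mathbf y}z_w(\mathbf y). \tag{20}
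$$

The numbers $\ell_t(w)$ and $v(w)$ are the expectations of

$$
\frac{\min(\tilde W^n(\mathbf y|\mathbf x),z_w(\mathbf y))}{W^n(\mathbf y|\mathbf x)}\quad\text{under }W^n_{\mathbf x},\qquad\qquad \frac{\tilde W^n(\mathbf y|\mathbf x)}{W^n(\mathbf y|\mathbf x)}\cdot\frac{\phi_w(\mathbf y)}{o_w(\mathbf y)}\quad\text{under }P_wW^n,
$$

with $0/0=0$. Both variables lie in $[0,1]$.

### D. The iteration

Run $k_0=\lceil\kappa^{-2}\log J\rceil$ rounds, starting from the uniform distribution $w^1$. In round $k$, form sample means $\hat\ell^k_t$ and $\hat v^k$ of $\ell_t(w^k)$ and $v(w^k)$. Then set

$$
w^{k+1}_t\propto w^k_t(1-\kappa\hat\ell^k_t).
$$

Use $O(\kappa^{-2}\log(Jk_0))$ fresh samples for each mean. By Hoeffding's inequality, with probability at least $3/4$ all the means are accurate within $\kappa$. Assume that this happens.

There are $J\,\mathrm{poly}(n,B,1/\delta)$ samples in all, and each needs one table. All numbers have polynomial bit length. This gives the stated running time.

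For any cost vectors in $[0,1]^J$ and $\kappa\le1/2$, this update satisfies [19, Theorem 2.1]

$$
\sum_k\langle w^k,\hat\ell^k\rangle\le(1+\kappa)\sum_k\hat\ell^k_t+\frac{\log J}\kappa\qquad\text{for every }t.
$$

It follows that

$$
\frac1{k_0}\sum_k\langle w^k,\ell(w^k)\rangle\le\frac1{k_0}\sum_k\ell_t(w^k)+4\kappa\qquad\text{for every }t. \tag{21}
$$

Let $\hat P,\hat z,\hat\epsilon,\bar v$ be the averages over $k$ of $P_{w^k},z_{w^k},\hat v^k,v(w^k)$, respectively. The list $(w^k)$ describes $\hat z$.

Linearity in $P$ and (20) give $\tilde\gamma(\hat P,z)\le\bar v$ for all $z$. Concavity in $z$, (20) and (21) give $\tilde\gamma(P,\hat z)\ge\bar v-4\kappa$ for all $P$. Since $|\hat\epsilon-\bar v|\le\kappa$, inequality (19) now yields (8). ∎

*Remark 2.* The algorithm uses the channel only to draw outputs and to read the ratios $W(y|x)/a(y)$ at the outputs drawn. The number of these accesses does not depend on $|\mathcal Y|$.

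## VII. Hardness for a large input alphabet

We prove Theorem 3 by reduction from three-dimensional matching, which is NP-complete [20]. An instance is a set $\mathcal T\subseteq\{1,\dots,n\}^3$ with $|\mathcal T|\ge n$. It asks for $n$ triples in which each of the three coordinates takes every value once. We may assume that $n$ exceeds any fixed constant. The blocklength will also be $n$.

### A. The channel

Start from the vector

$$
\bar v=\big(1,1,1,\ 2,\tfrac12,\ 3,\tfrac13,\ 4,\tfrac14,\ 5,\tfrac16\big),
$$

indexed by $u=1,\dots,11$. Its entries sum to $\Sigma=73/4$. Exactly $15$ ordered pairs of entries have product $1$: nine pairs of ones and six reciprocal pairs. Put

$$
\lambda_u=\sum_{u':\,\bar v(u)\bar v(u')<1}\bar v(u').
$$

For a triple $a=(a_1,a_2,a_3)\in\mathcal T$, define a vector $d_a$ as follows. It vanishes in the first three positions. For $r=1,2,3$, it equals $(r+1)a_r$ at the position of the entry $r+1$, and $-a_r/(r+1)$ at the position of the entry $1/(r+1)$. Its last two entries are determined by

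$$
\sum_ud_a(u)=0,\qquad \sum_u\lambda_ud_a(u)=g(a):=\frac1{n-1}\sum_{r=1}^3\big(a_r^2-(n+1)a_r\big).
$$

This system has a unique solution, because $\lambda_{10}=1/6$ and $\lambda_{11}=73/4$. All entries of $d_a$ are $O(n)$.

Let $v_a=\bar v+n^{-5}d_a$ and $\omega=(1+\Sigma/n)^{-1}$. Define a distribution on $\mathbb Z_{12}$ by $\pi_a(0)=\omega$ and $\pi_a(u)=\omega v_a(u)/n$ for $u\ne0$. The channel is

$$
\mathcal X=\mathcal T\times\mathbb Z_{12},\qquad \mathcal Y=\mathbb Z_{12},\qquad W(y\mid a,s)=\pi_a(y-s).
$$

Its entries are positive rationals of $O(\log n)$ bits. An input letter selects both a shift $s$ and a noise distribution $\pi_a$.

### B. Locating the saddle point

For $\mathbf a=(a^1,\dots,a^n)\in\mathcal T^n$, let $\pi_{\mathbf a}=\prod_i\pi_{a^i}$, and for a scalar $z\ge0$ let

$$
f_{\mathbf a}(z)=\sum_{\mathbf u\in\mathbb Z_{12}^n}\min(\pi_{\mathbf a}(\mathbf u),z)-\frac{12^n}Mz.
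$$

Put $z_0=\omega^nn^{-2}$. For large $n$, all entries of $v_a$ lie in $[1/7,6]$. The noise patterns then fall into three groups.

- A pattern with at most one nonzero letter has probability above $z_0$.
- A pattern with at least three nonzero letters has probability below $z_0$.
- A pattern with exactly two nonzero letters $u,u'$, in positions $i<j$, has probability $z_0v_{a^i}(u)v_{a^j}(u')$.

If $\bar v(u)\bar v(u')\ne1$, the perturbed product lies on the same side of $1$. The nine pairs of ones are not perturbed.

Let $\nu$ be the number of ordered pairs with $\bar v(u)\bar v(u')>1$, and let $A=1+11n+\nu\binom n2$. Then

$$
\#\{\mathbf u:\pi_{\mathbf a}(\mathbf u)>z_0\}\le A+6\tbinom n2,\qquad \#\{\mathbf u:\pi_{\mathbf a}(\mathbf u)\ge z_0\}\ge A+9\tbinom n2.
$$

Choose $M=\lceil12^n/(A+9\binom n2)\rceil$. For large $n$, the ratio $12^n/M$ lies between these two bounds. Hence $z_0$ maximizes the concave function $f_{\mathbf a}$ for every $\mathbf a$. We claim that

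$$
\epsilon_n(M)=\min_{\mathbf a}f_{\mathbf a}(z_0). \tag{22}
$$

The constant vector $z_{\mathbf y}=z_0$ in (6) gives "$\ge$". Conversely, fix $\mathbf a$ and let $P$ choose the shifts uniformly. For every vector $z$,

$$
\gamma(P,z)=12^{-n}\sum_{\mathbf y}f_{\mathbf a}(z_{\mathbf y})\le f_{\mathbf a}(z_0),
$$

which gives "$\le$".

### C. Reading off the matching

The number of nonzero noise letters is binomial with parameters $n$ and $1-\omega$, whatever $\mathbf a$ is. So the only part of $f_{\mathbf a}(z_0)$ that depends on $\mathbf a$ is $z_0\sum_{i<j}F(a^i,a^j)$, where

$$
F(a,a')=\sum_{u,u'=1}^{11}\min\big(v_a(u)v_{a'}(u'),1\big).
$$

The pairs with $\bar v(u)\bar v(u')<1$ contribute the first-order term $n^{-5}(g(a)+g(a'))$. The two reciprocal pairs that belong to coordinate $r$ contribute $2-n^{-5}|a_r-a'_r|+O(n^{-8})$. Each remaining pair contributes $1$. Thus, for a rational constant $F_0$,

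$$
F(a,a')=F_0+n^{-5}\Big(g(a)+g(a')-\sum_{r=1}^3|a_r-a'_r|\Big)+O(n^{-8}).
$$

Let $b_{r,1}\le\dots\le b_{r,n}$ be the sorted $r$th coordinates of $a^1,\dots,a^n$. Since $\sum_{i<j}|a^i_r-a^j_r|=\sum_i(2i-n-1)b_{r,i}$, summing over pairs gives

$$
\sum_{i<j}F(a^i,a^j)=\binom n2F_0+n^{-5}\Big(\Omega(\mathbf a)-3\sum_{i=1}^ni^2+O(1/n)\Big),\qquad \Omega(\mathbf a)=\sum_{r,i}(b_{r,i}-i)^2.
$$

The nonnegative integer $\Omega(\mathbf a)$ vanishes exactly when $\mathbf a$ is a perfect matching. By (22),

$$
\epsilon_n(M)=c_n+z_0n^{-5}\Big(\min_{\mathbf a}\Omega(\mathbf a)+O(1/n)\Big),
$$

where the rational number $c_n$ depends only on $n$ and is computable in polynomial time.

Finally, $z_0n^{-5}\ge e^{-19}n^{-7}$. For large $n$, an approximation within $n^{-8}$ therefore decides the instance, by comparison with $c_n+z_0n^{-5}/2$. ∎

## VIII. Summary

The minimax converse of a DMC can be approximated without enumerating joint types. For arbitrary alphabets, its rate form and a pair of certifying distributions are computable in polynomial time, up to a logarithmic number of nats. For a fixed input alphabet, its error form and a saddle point can be found to additive accuracy $\delta$ in randomized time that is also polynomial in $1/\delta$. Without a bound on the input alphabet, such accuracy is NP-hard.

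Both algorithms are approximate, and exact values still require the programs of [3]–[5]. The constant obtained in Theorem 1 is large and has not been optimized. We leave open whether a smaller gap is possible in polynomial time, and when the additive accuracy of Theorem 2 can be made relative.

## Appendix: Proofs of the tail estimates

### A. Proof of Lemma 1(a)

Take two independent copies of $(S_1,\dots,S_n)$. Pass from the first to the second by replacing one coordinate at a time. Every intermediate sum has the law of $S$, and consecutive sums differ by at most $b$. If the first sum is at most $u$ and the last exceeds $u$, one of the last $n$ sums lies in $(u,u+b]$. The union bound finishes the proof. ∎

### B. Proof of Lemma 1(b)

Scale so that $b=1$, and put $K_0=10^6$. It suffices to show that

$$
\mathbb P(S\le\tau-K_0)\le G(E)\le\mathbb P(S\le\tau+K_0). \tag{23}
$$

Indeed, by part (a), moving the threshold up by $1$ raises a probability $x$ to at least $x+x(1-x)/n$. This function is increasing on $[0,1]$, and it is at least $(1+\frac1{2n})x$ for $x\le1/2$. Since $G(E)\le1/2$, (23) implies the lemma with $K=K_0+1$.

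If $\mathbb P(S=\min S)\ge e^{-E}$, then $\tau=\min S$ and (23) is immediate. Otherwise, by continuity, some $s\ge0$ makes $V\propto e^{-sS}\mathbb P$ satisfy $D(V\|\mathbb P)=E$. Then $\tau=V[S]$, by (5) if $s>0$ and trivially if $s=0$.

Let $Z=S-\tau$, $\sigma^2=V[Z^2]$, $r=\sqrt{2E}$ and $\Lambda(u)=\log V[e^{uZ}]$. Then $\Lambda(s)=E$ and $\mathbb P=e^{sZ-E}V$. The summands have range at most $1$, so $|\Lambda'''|\le\Lambda''$. Integrating gives

$$
u\sigma e^{-u/2}\le r\le s\sigma e^{s/2}\qquad(0\le u\le s). \tag{24}
$$

With (3), this implies

$$
h(r)\ge\frac{e^{-2s}}{5\max(\sigma,1)}. \tag{25}
$$

Put $H(x)=V[e^{sZ};Z\le x]$. Then (23) is equivalent to $H(-K_0)\le h(r)\le H(K_0)$. By the Berry–Esseen theorem, the distribution function of $Z$ under $V$ is uniformly within $1/\sigma$ of that of $\mathcal N(0,\sigma^2)$.

*Case 1: $\sigma\ge400$ and $s\le0.01$.* For $x=\pm100$, the function $z\mapsto e^{sz}\mathbf 1\{z\le x\}$ has total variation at most $2e$. So $H(x)$ is within $6/\sigma$ of its Gaussian counterpart.

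That counterpart equals $h(s\sigma)$ at $x=0$. As $x$ moves from $0$ to $\pm100$, it changes by at least $100e^{-1}\varphi(1)/\sigma>8/\sigma$. For $s>0$, (3) and (24) give

$$
|h(r)-h(s\sigma)|\le\Big|\frac1r-\frac1{s\sigma}\Big|\le\frac1\sigma,
$$

and for $s=0$ the left side vanishes. Hence $H(-100)\le h(r)\le H(100)$.

*Case 2: $\sigma\ge400$ and $s>0.01$.* Taking $u=0.01$ in (24) gives $h(r)\le41/\sigma$. On the other hand,

$$
H(400)\ge V(0<Z\le400)\ge\frac{400\varphi(1)-2}\sigma>\frac{41}\sigma.
$$

Every interval of length $100$ has $V$-probability at most $42/\sigma$. Summing a geometric series gives $H(-K_0)\le67e^{-sK_0}/\sigma$, which is at most $h(r)$ by (25).

*Case 3: $\sigma<400$.* Chebyshev's inequality and (25) give $H(-K_0)\le e^{-sK_0}\sigma^2/K_0^2\le h(r)$.

For the other side, let $f(u)=V[e^{uZ};Z\le K_0]$. For $0\le u\le1$,

$$
f(u)\ge V[1+uZ;Z\le K_0]\ge1-2\sigma^2/K_0\ge\tfrac12.
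$$

We have $V[Z^4]\le3\sigma^4+\sigma^2\le\sigma^2K_0^2/4$. Also $z(e^z-1)\ge z^2/(1+|z|)$ for all real $z$. Therefore

$$
f'(1)=V[Z(e^Z-1);Z\le K_0]-V[Z;Z>K_0]\ge\frac{\sigma^2-V[Z^4]/K_0^2}{K_0+1}-\frac{V[Z^4]}{K_0^3}\ge0.
$$

By convexity, $f\ge1/2$ on $[0,\infty)$. Thus $H(K_0)=f(s)\ge1/2\ge h(r)$. ∎

### C. Proof of Lemma 2

Markov's inequality gives $V(U_i<-6L)\le N^{-6}$. For $u\le-6L$ we have $L-u\le7LN^{-6}e^{-u}$. Hence

$$
0\le V'[U_i]-V[U_i]\le V[L-U_i;\,U_i<-6L]\le7LN^{-6}.
$$

Summing over $i$ proves (a).

For (b), part (a) gives

$$
D(V'\|\mathbb P)=E'-\rho(\mu'-\mu)-\log V(\mathcal G)\le E'+N^{-4}.
$$

Let $\mathbb P'=\mathbb P(\cdot\mid\mathcal G)$, which is again a product distribution. Then $D(V'\|\mathbb P')=D(V'\|\mathbb P)+\log\mathbb P(\mathcal G)$. Since $h$ is decreasing, this and (4) yield

$$
\mathbb P(\mathcal G)\,G\big(D(V'\|\mathbb P')\big)\ge G\big(D(V'\|\mathbb P)\big)\ge e^{-2N^{-2}}G(E').
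$$

Apply Lemma 1(b) under $\mathbb P'$ to $S$ and to $-S$, with $b=7L$ and $E=D(V'\|\mathbb P')$. The distribution $V'$ is feasible in the definition of $\tau$. So $\mathbb P(S\le\mu'+7KL)$ and $\mathbb P(S\ge\mu'-7KL)$ are both at least

$$
\Big(1+\frac1{2n}\Big)e^{-2N^{-2}}G(E')\ge\Big(1+\frac1{3n}\Big)G(E').
$$

Since $|\mu'-\mu|\le1$, this proves (b). ∎
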